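# A Short Proof of Logarithmic Small-Radius Search in Vantage Point Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yianilos showed that if a database of $n$ points and its queries are drawn from a distribution that gives every sphere probability zero, then nearest neighbor search within a sufficiently small radius takes little more than $\lfloor \log_2 n\rfloor+1$ metric evaluations on average. His proof carries conditional query distributions down a *vp-tree* and solves a recurrence for the cost.

We give a proof that needs neither step. Almost surely every cut of the tree leaves a gap between the data on its two sides, and a search whose radius is at most half the smallest gap can never enter both sides.

At such radii the bound $\lfloor \log_2 n\rfloor+1$ therefore holds for every query. Yianilos's second theorem, an expected cost bound at a radius fixed before the database is drawn, follows in a few lines.

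**Keywords** — Metric Space, Nearest Neighbor, Vantage Point Tree, Fixed-Radius Search, Worst-Case Analysis.

## 1 Introduction.

Binary search is fast because each comparison discards one of two subtrees. In a metric space a comparison may discard neither, and the analysis of a search tree turns on how often this happens.

The vp-tree of Yianilos [1], found independently by Uhlmann [2], divides a database according to distance from a chosen element and then divides each half in the same way. Write $\mathrm{NN}|_\tau$ for nearest neighbor search that ignores elements at distance $\tau$ or more. The main theorem of [1], its Theorem 1, says the following.

> *Let $P$ be a probability measure on a $[0,1]$ bounded metric space, under which all spheres have probability zero. Almost every database of $n$ points drawn from $P$ can be arranged in a binary tree with this property: for each $M>1$ there is a $\tau>0$ at which $\mathrm{NN}|_\tau$, for a query drawn from $P$, takes at most $M\lfloor\log_2 n+1\rfloor$ expected metric evaluations.*

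The proof in [1] pads the database to fill a complete tree, and uses the almost sure absence of ties to split it evenly. It then gives each node a conditional query distribution, notes that these inherit the hypothesis on spheres, and chooses a radius at each node to make branching improbable. A recurrence bounds the total cost. We know of no other published proof.

Our observation is that the absence of ties already suffices, so that everything after the construction of the tree can be replaced by one inequality. The conclusion also improves: $M$ becomes 1, and the average over queries becomes a worst case.

The closest earlier idea is also due to Yianilos. His *excluded middle* forests [3] obtain single-path search at a prescribed radius by removing the elements near each cut and storing them in further trees. Our argument amounts to noticing that, under the hypothesis above and at small enough radius, nothing needs to be removed. The tree and the pruning tests we use come from [1], whose §4.3 also remarks that a query belonging to the database is found without backtracking.

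The *spill trees* of Liu, Moore, Gray and Yang [4] instead copy elements near a cut to both sides. Dasgupta and Sinha [5] bound the probability that single-path search in randomized trees of this kind misses the nearest neighbor. The survey [6] describes many other metric indexes.

Without a restriction on the radius the picture is different. Pestov [7] gives lower bounds for metric trees in high dimension, and Bazzani and Dasgupta [8] do so for kd-trees. Our results, like the theorems of [1], concern small radii only.

## 2 The Argument and Basic Results.

We describe the tree and its search, and then prove both theorems of [1]. No result from the literature on searching is assumed. The last subsection is a complement on which these proofs do not depend.

**2.1 Notation.** Let $(\mathcal S,d)$ be a metric space, not necessarily bounded. A *database* $\mathcal S_D$ is a list $x_1,\dots,x_n$ of its points, with $n\ge1$. Put
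$$h=\lfloor\log_2 n\rfloor+1 .$$
Given a query $q\in\mathcal S$, the operation $\mathrm{NN}|_\tau(q,\mathcal S_D)$ returns a database element nearest to $q$ if its distance is less than $\tau$, and otherwise reports that there is none so close. Its *cost* is the number of evaluations of $d$.

**Definition 1** *(following [1]) A Borel probability measure $P$ on $\mathcal S$ has the ZPS (zero probability spheres) property if $P\{y: d(x,y)=r\}=0$ for all $x\in\mathcal S$ and $r\ge0$.*

A database is *drawn from $P$* by drawing $x_1,\dots,x_n$ in turn, independently, each with distribution $P$.¹

**2.2 The Tree and Its Gaps.** To build a tree on a nonempty part of the database, place its earliest element $p$ at the root as *vantage point*. Sort the other $m$ elements by distance from $p$, breaking ties by index. Recursively build the left subtree on the first $\lfloor m/2\rfloor$ and the right subtree on the rest, omitting empty subtrees. Each subtree is at most half as large as its parent's, so the whole tree has $n$ nodes on at most $h$ levels.

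For the subtrees that exist, a node stores the greatest distance $a$ from $p$ to an element on the left, and the least distance $b$ from $p$ to an element on the right. At a node with two children we call $b-a\ge0$ the *gap*. Let $g$ be the smallest gap in the tree, or 1 if no node has two children.

The search starts at the root. At each node visited it evaluates $t=d(q,p)$, and then

- visits the left child, if there is one, when $t<a+\tau$;
- visits the right child, if there is one, when $t>b-\tau$.

It returns the nearest vantage point seen, provided that its distance is less than $\tau$.

To see that this is correct, let $d(q,x)<\tau$. If $x$ is in a node's left subtree, then $t\le d(p,x)+d(x,q)<a+\tau$. If it is in the right subtree, then $t\ge d(p,x)-d(x,q)>b-\tau$. So every such $x$ is reached.

Say that the search *forks* at a node if it visits both children. This requires
$$b-\tau<t<a+\tau,\qquad\text{and hence}\qquad b-a<2\tau. \tag{2.1}$$
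Thus if $2\tau\le g$ there are no forks. The search follows a single path and costs at most $h$, whatever the query.

**2.3 Basic Results.** It remains only to see that $g$ is positive.

**Theorem 1** *Let $\mathcal S_D$ be a database of size $n$ drawn from a measure $P$ with the ZPS property. With probability one there is a $\tau>0$, depending on $\mathcal S_D$, such that for every $q\in\mathcal S$ the vp-tree search computes $\mathrm{NN}|_\tau(q,\mathcal S_D)$ with at most $\lfloor\log_2 n\rfloor+1$ metric evaluations.*

**Proof:** Let $i<j<k$. Once $x_i$ and $x_j$ are drawn, the tie $d(x_i,x_k)=d(x_i,x_j)$ requires $x_k$ to land on a given sphere, which has probability zero. There are finitely many triples, so almost surely no such tie occurs. A vantage point precedes all its descendants in the list, so every gap is then positive. Take $\tau=g/2$. By (2.1) the search never forks, and it visits at most $h$ nodes. □

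A bound for every query is also a bound on the average, and $h<Mh$. This proves the theorem quoted in §1, with one radius serving for all $M>1$.

Theorem 2 of [1] chooses the radius before the database is drawn. It follows from the same gap, with a floor in place of the ceiling found there.

**Theorem 2** *Let $P$ have the ZPS property, and fix $n$ and $M>1$. There is a $\tau>0$ such that the vp-tree search computes $\mathrm{NN}|_\tau(q,\mathcal S_D)$ with at most $M\lfloor\log_2 n+1\rfloor$ expected metric evaluations, when the size $n$ database and the query are both drawn from $P$.*

**Proof:** Since $g>0$ almost surely, $\Pr(g<2\tau)\to0$ as $\tau\to0$. Choose $\tau>0$ with $\Pr(g<2\tau)\le(M-1)/n$. The cost is at most $h$ when $g\ge2\tau$ and never exceeds $n$, so its expectation is at most $h+(M-1)\le Mh$. □

This proof makes no use of the query's distribution either. The query may even be chosen after the database is seen.

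**2.4 Arbitrary Databases.** The search above uses stored subspace bounds, as does Algorithm 3 of [1]. On the same tree that algorithm visits a subset of the nodes that ours does, since it applies additional tests and shrinks the radius as it goes. Our bounds therefore apply to it.

The analysis in [1] uses a cruder test, in which a single cut value $\mu\in[a,b]$ replaces both $a$ and $b$ at each node with two children. This only relaxes the conditions for visiting a child, so the search remains correct. It too can be analyzed without conditioning, by applying ZPS to the query instead of the database.

**Theorem 3** *Take any database of size $n$, ties allowed, and build the tree of §2.2 with any choice of vantage points. Let queries be drawn from a measure $Q$ with the ZPS property. For each $M>1$ there is a $\tau>0$ at which the expected cost is at most $Mh$, under either test.*

*If moreover $Q\{q:d(p,q)\in I\}\le K\cdot\mathrm{length}(I)$ for every database element $p$ and interval $I$, then $\tau=(M-1)/(Kn)$ suffices.*

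**Proof:** A search with $F$ forks traces a tree with $F+1$ leaves, and so costs at most $(F+1)h$. Under either test, a fork at a node with vantage point $p$ and cut value $\mu_p\in[a,b]$ requires $|d(p,q)-\mu_p|<\tau$. The expected cost is therefore at most
$$h\Big(1+\sum_p Q\{q:|d(p,q)-\mu_p|<\tau\}\Big),$$
where the sum runs over the fewer than $n/2$ nodes with two children. As $\tau$ decreases to zero each of these shells decreases to a sphere, so the sum tends to zero. Under the additional hypothesis it is at most $(n/2)\cdot 2K\tau=Kn\tau$. □

## 3 Concluding Remarks.

The proof shows that the logarithmic bound of [1] rests only on general position and the freedom to choose $\tau$. That theorem asserts nothing about the size of $\tau$, and neither does our Theorem 1. The radius $g/2$ may be smaller than the one the original argument supplies, and at either radius most queries may have no neighbor to report. Yianilos himself cautions that his radii are too small to be of much practical use.

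The same freedom permits even fewer evaluations if one gives up the vp-tree. Under ZPS the distances $d(x_1,x_j)$, $j\ge2$, are almost surely distinct. If any two differ by at least $2\tau$, then at most one of them differs from $d(x_1,q)$ by less than $\tau$. Only $x_1$ and the corresponding element can then be within the search radius, so two evaluations suffice. This is a worst-case counterpart of the remark in [1] that a root of degree $n$ gives three expected evaluations. What distinguishes one search structure from another is thus how large a radius it can serve at a given cost.

---

¹ For separable $\mathcal S$ this is the usual product measure. In general it is the iterated integral $\Pr(E)=\int\!\cdots\!\int 1_E\,dP(x_n)\cdots dP(x_1)$, which is defined for every Borel set $E\subseteq\mathcal S^n$. Indeed, integrating out a variable preserves bounded Lipschitz functions, indicators of open sets are increasing limits of such functions, and the $\pi$–$\lambda$ theorem passes from open sets to Borel sets. The events we use are Borel, since the tree and the search are determined by finitely many comparisons of continuous functions.
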